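# On Improving Compress-Forward with Outdated Channel Knowledge: The Symmetric Fading Two-Way Relay Channel without Direct Links at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Abu Al Haija and Vu derived compress-forward (CF) rates for the fading two-way relay channel. Their users observe past fading gains but use them only for decoding. We ask how far these rates can be improved. We assume i.i.d. Rayleigh fading, no direct links, equal mean gains on the two uplinks, equal mean gains on the two downlinks, and high SNR. Let $\rho$ be the ratio of the uplink to the downlink mean power gain.

First, we give a lattice scheme in which the users align their signals after the fading has occurred. If $\rho$ exceeds the golden ratio, it achieves the cut-set bound at every sufficiently large power, and so determines the capacity region. The gain over CF is up to 0.69 bit per user. Second, codes whose users ignore their past observations gain nothing over CF in sum rate at high SNR. Third, if $\rho<4/3$, the sum rate of every code, adaptive or not, stays a constant below the cut-set bound. At $\rho=1$, CF loses 1 bit per user, while the smallest possible loss is between 0.21 and 0.60 bit.

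## I. Introduction

In the two-way relay channel (TWRC), two users exchange messages through a relay. A relay that compresses its observation spends part of its downlink on describing noise. With fixed gains, lattice codes avoid this cost because the relay can decode a noiseless sum of codewords. Fast fading destroys the alignment that this requires. In this paper, we study how much of the cost can be avoided when the users learn the gains only after transmitting.

### A. Related work

We group earlier work into coding schemes, uses of past observations, and converses.

*1) Coding for the two-way relay channel:*

- Zhong, Abu Al Haija and Vu [1] analyze CF without binning, including for Rayleigh fading, and compare it with noisy network coding [2]. Hou and Kramer [3] show that short messages achieve the noisy network coding rates. Layered compression [4] and hybrid coding [5] give further inner bounds.
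- For fixed gains and no direct links, lattice codes approach the cut-set bound at high SNR [6], [7]. Compute-forward [8] lets the relay approximate unequal gains by integers, and [9] extends it to block fading.

In these schemes, each user's input to the TWRC depends only on its message.

*2) Use of past observations:*

- Maddah-Ali and Tse [10] show that outdated gains increase the degrees of freedom of broadcast channels. Retrospective alignment [11] extends this idea to distributed transmitters. Lin and Wang [12] study delayed state information for two pairs of users sharing an intermittent relay.
- Cheng and Devroye [13] identify two-way networks in which adaptation is useless.

In our channel CF already has full degrees of freedom, so the question concerns the additive constant.

*3) Converses:*

- CF is optimal in certain networks whose relays do not know the codebooks [14]. We place no such restriction on the relay.
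- Wu, Barnes and Özgür [15] improve on the cut-set bound for a one-way Gaussian relay channel. Davoodi and Jafar [16] limit the alignment possible under channel uncertainty, at the level of degrees of freedom.
- Courtade [17] proves a strong entropy power inequality. Our converse extends it to allow feedback.

### B. Summary of main results

All results concern the symmetric channel of Section II, without direct links and at high SNR. Let $\varphi=(1+\sqrt5)/2$.

- With outdated gains, the relay can decode a noiseless sum at an uplink cost of $\log\varphi$ per user (Theorem 2). For $\rho>\varphi$, this gives the exact capacity region at large power.
- Without adaptation, the CF scheme of [1] is asymptotically sum-rate optimal (Theorem 3). For $\rho>\varphi$ and for $\rho=1$, we therefore improve on every non-adaptive scheme.
- An outer bound for all adaptive codes (Theorem 4) shows that the threshold $\varphi$ cannot be lowered below $4/3$. We do not determine the exact threshold.

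## II. Fading Two-Way Relay Channel

### A. Channel model

We use the uplink-downlink configuration of [1, Sec. VI] with the direct links removed:
$$Y_r=g_1X_1+g_2X_2+Z_r,\qquad Y_k=c_kX_r+Z_k,\quad k=1,2 .$$
Here $g_k\sim\mathcal{CN}(0,\alpha)$, $c_k\sim\mathcal{CN}(0,\beta)$, and the noises are $\mathcal{CN}(0,1)$. All are mutually independent and i.i.d. over time. Each node is full-duplex and has expected average power at most $P$. We fix $\alpha,\beta>0$, write $\rho=\alpha/\beta$ and $g=(g_1,g_2)$, and let $P$ grow.

As in [1], user $k$ observes $(Y_k,c_k,g)$ and the relay observes $(Y_r,g)$. Each input is a function of the node's strictly past observations and, for a user, of its message $M_k$. We call such a code *adaptive*. It is *restricted* if each user's input depends only on its message. The messages are independent and uniform. A pair $(R_1,R_2)$ is achievable if the average error probability can be made to vanish.

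Logarithms are natural, and numerical values are given in bits. Define
$$C_u=E\log(1+|g_1|^2P),\qquad C_d=E\log(1+|c_1|^2P),\qquad \bar\alpha=\exp E\log|g_1|^2 .$$
Then $C_u=\log(\bar\alpha P)+o(1)$ and $C_u-C_d\to\log\rho$. The cut-set bound is $R_1,R_2\le\min\{C_u,C_d\}$.

### B. Achievable rate for compress-forward

**Theorem 1** ([1], [2])**.** *For any $\sigma^2>0$, with $k$ uplink uses for every $l$ downlink uses, each user can send any number of nats per group below*
$$\min\Big\{k\,E\log\Big(1+\frac{|g_1|^2P}{1+\sigma^2}\Big),\ \ l\,C_d-k\log(1+\sigma^{-2})\Big\}.$$

This is the noisy network coding region [1, Thm. 6] applied to groups of channel uses, with Gaussian inputs and Gaussian quantization noise. For $k=l=1$, it is [1, Thm. 11]. The choice $\sigma^2=\rho$ then gives
$$R_{\rm CF}=-\log\big(e^{-C_u}+e^{-C_d}\big)+o(1).\tag{1}$$
In the limit, this is $\log(1+\min\{\rho,1/\rho\})$ below the cut-set bound.

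## III. Lattice Alignment after Fading

### A. Achievable rate region

One user sends a lattice point. Once the gains are known, the other user rounds its own faded signal to the faded lattice. The relay has then received a lattice point plus a rounding residual plus noise. The residual alone fills a lattice cell, so the relay cannot yet decode.

The users take the two roles on different halves of a block. In the next block they send their two residuals simultaneously, in analog form. This costs no rate, because the residuals carry new information about the messages. It also shows the relay half of the residual dimensions.

The dithers below follow [18]. Analog transmission of a quantization residual is familiar from hybrid source-channel coding [19].

*1) Codebook generation:* Fix $D>\varphi$, a small $\delta>0$, and integers $J,m$. Put $P'=P/(1+\delta)$. A frame has $J+1$ blocks, and block $j$ has two halves of length $n_j=2^{J+1-j}m$. Generate the following independently.

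- For half $k$ of block $j$, draw a lattice $\Lambda_{j,k}\subset\mathbb C^{n_j}$ of covolume $(\pi eD/\bar\alpha)^{n_j}$ from the invariant (Haar) probability measure on real lattices. Draw dithers $d_{j,k},d'_{j,k}$ uniformly modulo this lattice.
- For each message of each user, draw a seed in $\mathbb C^{2n_1}$ with i.i.d. $\mathcal{CN}(0,P')$ entries.

*2) Encoding:* User $k$ starts block $j$ with a vector $S_{k,j}\in\mathbb C^{2n_j}$, where $S_{k,1}$ is the seed of its message. We describe the first half, whose gains form diagonal matrices $G_1,G_2$. On the second half the users exchange roles.

User 1 sends the point $X$ of $\Lambda_{j,1}+d_{j,1}$ nearest to the first half of $S_{1,j}$. User 2 sends the first half $S$ of $S_{2,j}$ unchanged. After the block, user 2 finds the point $\lambda$ of $G_1(\Lambda_{j,1}+d'_{j,1})$ nearest to $G_2S$, and forms the residual $e_{2,j}=G_2S-\lambda$.

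We call $G_1X$ and $\lambda$ the users' *labels* on this half. The relay has received
$$\Theta+e_{2,j}+Z_r,\qquad \Theta=G_1X+\lambda ,$$
where $\Theta$ lies in a known coset of $G_1\Lambda_{j,1}$. Since $n_j=2n_{j+1}$, the users can start the next block with
$$S_{k,j+1}=\sqrt{P'/D}\;e_{k,j}.\tag{2}$$

*3) Decoding:* For each $j\le J$, the relay jointly decodes the two sums $\Theta$ of block $j$ from its outputs in blocks $j$ and $j+1$. In the next frame it broadcasts a codeword indexed by all these sums. Each user decodes using its own message and the gains.

**Theorem 2.** *For every $\epsilon>0$ and all sufficiently large $P$, adaptive codes achieve every pair with*
$$R_1,R_2<\min\{C_u-\log\varphi-\epsilon,\ C_d\}.$$

*Proof.* See Appendix A. ∎

*Remark 1.* Each pair of received symbols has one direction with variance $1+D$ and one with variance about $1$. The relay can decode when the product of the two cell variances is larger, that is, when $D^2>1+D$. This is the source of the golden ratio.

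*Remark 2.* The users' encoders use only past uplink gains. They do not use the relay's signal.

### B. Comparison with compress-forward

**Corollary 1.** *If $\rho>\varphi$, the capacity region is $[0,C_d]^2$ for all sufficiently large $P$. Its corner exceeds (1) by $\log(1+1/\rho)+o(1)$ per user.*

*Proof.* Take $\epsilon<\log(\rho/\varphi)$ in Theorem 2 and compare with the cut-set bound. ∎

As $\rho\downarrow\varphi$, this gain tends to $\log\varphi\approx0.69$ bit.

**Corollary 2.** *For fixed $\mu\in[0,1)$ and $\sigma^2>0$, both users can achieve*
$$\min\big\{C_u-\mu\log\varphi-(1-\mu)\log(1+\sigma^2),\ \ C_d-(1-\mu)\log(1+\sigma^{-2})\big\}-o(1).$$

*Proof.* Give the lattice scheme a fraction $\mu$ of the uplink and a fraction $\mu'$ of the downlink, where $\mu'C_d=\mu(C_u-\log\varphi-\epsilon)$. Appendix A allows unequal lengths, and $\mu'<1$ for large $P$. Use Theorem 1 on the remaining time, add the rates, and let $\epsilon\to0$. ∎

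For $\rho=1$, the choice $\mu=0.79$, $\sigma^2=1/6$ loses less than 0.60 bit.

## IV. Outer Bounds

In this section, $(R_1,R_2)$ is any achievable pair, depending on $P$, and $R=(R_1+R_2)/2$.

### A. Restricted codes

**Theorem 3.** *For restricted codes, as $P\to\infty$,*
$$e^{R-C_u}+e^{R-C_d}\le1+o(1).$$
*Hence the CF rate (1) is asymptotically sum-rate optimal among restricted codes.*

*Proof.* See Appendix C. ∎

*Remark 3.* The codebooks and the relay operation are arbitrary. The bound therefore covers lattice, layered and hybrid schemes with non-adaptive users.

### B. Adaptive codes

**Theorem 4.** *For adaptive codes, as $P\to\infty$,*
$$e^{R-C_u}+\tfrac14\,e^{4(R-C_d)}\le1+o(1).$$

*Proof.* See Appendix C. ∎

### C. Comparison with the cut-set bound

**Corollary 3.** *If $\rho<4/3$, then $\liminf_{P\to\infty}(\min\{C_u,C_d\}-R)>0$ for adaptive codes. If $\rho=1$, this limit exceeds 0.21 bit.*

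*Proof.* At $R=\min\{C_u,C_d\}$, the left side of Theorem 4 tends to $1+\rho^4/4$ for $\rho\le1$, and to $1/\rho+1/4$ for $\rho\ge1$. Both exceed 1 when $\rho<4/3$. For $\rho=1$, note that $z+z^4/4>1$ at $z=2^{-0.21}$. ∎

Table I collects the limiting gaps per user between the sum capacity and the cut-set bound.

| Codes | $\rho=1$ | $\rho<4/3$ | $\rho>\varphi$ |
|---|---|---|---|
| Restricted (attained by CF) | 1 bit | $\log(1+\min\{\rho,1/\rho\})$ | $\log(1+1/\rho)$ |
| Adaptive | between 0.21 and 0.60 bit | positive | 0 |

*Table I. Gaps to the cut-set bound at high SNR.*

## V. Conclusion

For the symmetric Rayleigh fading TWRC without direct links, the high-SNR sum rate of [1] can be improved only by adaptation. Outdated gains can remove the whole loss of CF when the uplinks are stronger than the downlinks by more than the golden ratio. No code removes it when the ratio is below $4/3$. The exact threshold, the exact gap below it, and the effect of direct links remain open.

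## Appendix A: Proof of Theorem 2

We fix $P$ and $J$ and let $m\to\infty$. "With high probability" refers to this limit. How large $P$ must be will not depend on $J$.

*1) Random lattices:* Siegel's theorem [20] states that a Haar lattice $\Gamma$ of covolume $v$, in real dimension at least 2, satisfies
$$E\,\#(\mathcal B\cap\Gamma\setminus\{0\})=\mathrm{vol}(\mathcal B)/v$$
for every measurable set $\mathcal B$. An invertible linear map sends a Haar lattice to a Haar lattice.

With a uniform dither $d$, the count $\#(\mathcal B\cap(\Gamma+d))$ has mean $\kappa=\mathrm{vol}(\mathcal B)/v$. Its second factorial moment is
$$E\sum_{\gamma\in\Gamma\setminus\{0\}}\mathrm{vol}\big(\mathcal B\cap(\mathcal B+\gamma)\big)/v=\kappa^2 .$$
So it is nonzero with probability at most $\kappa$, and zero with probability at most $1/\kappa$. A ball of radius $\sqrt{nx}$ in $\mathbb C^n$ has volume $(\pi ex)^ne^{o(n)}$. Hence, if $v^{1/n}\to\pi ex$, the squared rounding error divided by $n$ tends to $x$ in probability.

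By the law of large numbers, each faded lattice in block $j$ has covolume $(\pi eD)^{n_j}e^{o(m)}$ with high probability. Thus $\|e_{k,j}\|^2/n_j\to D$. Likewise, the error made in rounding to $\Lambda_{j,k}+d_{j,k}$ has energy per symbol tending to $D/\bar\alpha$.

Each user's limiting power is therefore at most $(\sqrt{P'}+\sqrt{D/\bar\alpha})^2$, which is below $P$ for large $P$. A node that would exceed its energy budget stays silent. This event has vanishing probability.

*2) Decoding at the relay:* Fix $j\le J$ and write $n=n_j$. Let $\Gamma_k$ be the faded lattice used to compute $e_{k,j}$, and let $v_k$ be its covolume. Given the fading, the two pairs $(\Gamma_k,e_{k,j})$ are independent. In each, $\Gamma_k$ is Haar and $e_{k,j}$ is uniform on its Voronoi cell. In particular, $e_{k,j}$ is rotationally invariant.

Let $e_i\in\mathbb C^2$ consist of the $i$th entries of the two residuals. The corresponding pair of relay outputs is $y_i=\Theta_i+e_i+z_i$.

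Let $g'_i$ be the gain vector at symbol $i$ of block $j+1$, and put $u_i=\overline{g'_i}/\|g'_i\|$. By (2), dividing the output at that symbol by $\sqrt{P'/D}\,\|g'_i\|$ gives
$$o_i=u_i^*e_i+\xi_i .$$
The term $\xi$ comes from the noise and the transmit rounding errors of block $j+1$. Because that block has fresh dithers, $\xi$ is independent of both pairs $(\Gamma_k,e_{k,j})$ given the fading. Since $E\|g\|^{-2}<\infty$, we have $\|\xi\|^2=O(n/P)$ with high probability.

The relay forms $y_i-u_io_i=\Theta_i+\zeta_i$, where
$$\zeta_i=(I-u_iu_i^*)e_i+z_i-u_i\xi_i .$$
Put $H_i=(I+D(I-u_iu_i^*))^{-1}$. Let $\mathcal S$ be the set of $x\in(\mathbb C^2)^n$ such that
$$\sum_ix_i^*H_ix_i\le2n(1+\delta),\qquad \sum_i\frac{|(H_ix_i)_k|^2}{(H_i)_{kk}}\le n(1+\delta),\quad k=1,2 .$$
The relay looks for the unique point of the known coset of $\Gamma_1\times\Gamma_2$ that leaves a remainder in $\mathcal S$.

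By rotational invariance, the residuals are within squared distance $o(n)$ of independent i.i.d. $\mathcal{CN}(0,D)$ vectors. So $\zeta$ is within squared distance $O(n/P)$ of a sequence that, given the $u_i$, has independent $\mathcal{CN}(0,H_i^{-1})$ entries. The three quadratic forms have bounded coefficients, and under this Gaussian law their summands have means $2,1,1$. Hence $\zeta\in\mathcal S$ with high probability when $P$ is large.

Since $\det H_i=1/(1+D)$,
$$\mathrm{vol}(\mathcal S)\le\big((\pi e(1+\delta))^2(1+D)\big)^n .$$
Write $p=|(u_i)_k|^2$, which has mean $1/2$. Then
$$(H_i)_{kk}=p+\frac{1-p}{1+D}\ge(1+D)^{p-1}.$$
So, with high probability, every slice of $\mathcal S$ obtained by fixing one of its two components has volume at most
$$v_{\mathcal S}=\big(\pi e(1+\delta)\sqrt{1+D}\big)^ne^{o(n)} .$$

Condition on the fading, $z$ and $\xi$. With high probability both residuals lie in the ball $\mathcal B$ of radius $\sqrt{nD(1+\delta)}$. Given the lattices, their joint density is at most $1/(v_1v_2)$. We use this bound on $\mathcal B\times\mathcal B$ and then apply Siegel's theorem for each fixed value of the residuals. The probability that they lie in $\mathcal B$ and that $\zeta+\gamma\in\mathcal S$ for some nonzero $\gamma\in\Gamma_1\times\Gamma_2$ is at most
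$$\frac{\mathrm{vol}(\mathcal B)^2}{v_1v_2}\left(\frac{\mathrm{vol}(\mathcal S)}{v_1v_2}+\frac{v_{\mathcal S}}{v_1}+\frac{v_{\mathcal S}}{v_2}\right).$$
This tends to zero if $(1+\delta)^3\sqrt{1+D}<D$, which holds for small $\delta$ because $D>\varphi$.

*3) The labels identify the message:* Fix the fading, lattices and dithers. User 1's labels are then a function of its seed. Let $\Omega_j$ be the supremum of the volumes of sets of vectors $S_{1,j}$ that share the same labels in blocks $j,\dots,J$.

The first half of such a vector lies in one cell of $\Lambda_{j,1}$. Given the labels, its second half is an affine function of $S_{1,j+1}$. With high probability over the fading,
$$\Omega_j\le\Big(\frac{\pi eD}{\bar\alpha}\Big)^{n_j}\Big(\frac{D}{\bar\alpha P'}\Big)^{n_j}\Omega_{j+1}\,e^{o(m)} .$$
For $j=J$ we use $\Omega_{J+1}=(\pi eP')^{n_J}e^{o(m)}$, the volume of the scaled cell containing $S_{1,J+1}$.

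Call a seed typical if its squared norm is at least $2n_1P'(1-\delta)$. The true seed is typical with high probability. On typical seeds, the seed density is at most $(\pi eP')^{-2n_1}e^{2n_1\delta}$. Since $\sum_{j\le J}n_j=2n_1-n_J$, an independent seed is typical and has the true labels with probability at most
$$\Big(\frac D{\bar\alpha P'}\Big)^{2(n_1+\dots+n_J)}e^{2n_1\delta+o(m)} .$$
By the union bound, with high probability no other typical seed has these labels if
$$R_1<\Big(1-\frac1{2^{J+1}-1}\Big)\log\frac{\bar\alpha P'}D-\delta .\tag{3}$$
The same holds for user 2.

*4) Downlink:* Index the possible tuples of sums by their integer coordinates. Give each tuple an independent Gaussian codeword of length $n'$, with power slightly below $P$.

User 2 computes the tuple that each message of user 1 with a typical seed would have produced. By step 3, every wrong message gives a tuple different from the true one, and so an independent codeword. The random coding bound for the fading channel shows that decoding succeeds if the message has fewer than $n'(C_d-\epsilon')$ nats, for any fixed $\epsilon'>0$. User 1 decodes in the same way.

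Take $n'$ equal to the frame length, pipeline many frames, and fix a good realization of the code. Finally, choose $D$ near $\varphi$ and $\delta$ small, then $P$ large, then $J$ large. The right side of (3) then exceeds $C_u-\log\varphi-\epsilon$. ∎

## Appendix B: Two Lemmas

The first lemma reduces to Courtade's inequality [17] when $B-A$ is independent Gaussian noise and $Q$ is generated from $B$. Feedback breaks this structure but preserves the product form below. The proof uses the rotation of Gaussian transports introduced by Rioul [21].

**Lemma 1.** *Let $A,B\in\mathbb C^n$ have finite second moments. Suppose that, given $Q$, they have a positive density of the form $f_Q(a)\,f'_Q(b)\,e^{-\|a-b\|^2/s}$. If $h(A|B,Q)$ and $h(B|A,Q)$ are finite, then*
$$e^{-I(A;B|Q)/n}+\frac{e^{(h(A|B,Q)+h(B|A,Q))/n}}{(\pi es)^2}\le1 .$$

*Proof.* Pass to $2n$ real coordinates and scale by $\sqrt{2/s}$. The density takes the form $f_1(a)f_2(b)e^{\langle a,b\rangle}$. Given $Q_i=(Q,A_{<i},B_{>i})$, the pair $(A_i,B_i)$ has a density of the same form. By the chain rule,
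$$I(A;B|Q)\ge\sum_iI(A_i;B_i|Q_i),\qquad h(A|B,Q)\le\sum_ih(A_i|B_i,Q_i),$$
and likewise $h(B|A,Q)\le\sum_ih(B_i|A_i,Q_i)$. By convexity of the exponential, it suffices to prove the real scalar statement
$$e^{-2I(A;B)}+e^{2\chi}\le1,\qquad \chi=h(A|B)+h(B|A)-\log2\pi e .\tag{4}$$

Let $\Phi$ be the standard normal distribution function. Let $F_A$ be that of $A$, and let $F(a,\cdot)$ be that of $B$ given $A=a$. The conditional laws form an exponential family in $a$, so
$$-\partial_aF(a,b)=\mathrm{Cov}(\mathbf 1\{B>b\},B\mid A=a)=:q(a,b)>0 .$$

We first bound $E\log q$. The kernel $k(x,y)=\Phi(\min\{x,y\})-\Phi(x)\Phi(y)$ is symmetric and satisfies $\int k(x,y)\,dy=\Phi'(x)$. Fix $a$ and put $\theta(b)=\Phi^{-1}(F(a,b))$. Hoeffding's covariance identity gives
$$q(a,b)=\int k(\theta(b),\theta(b'))\,db'=\int\frac{k(\theta(b),y)}{\theta'(\theta^{-1}(y))}\,dy .$$
Apply Jensen's inequality with the probability density $k(x,\cdot)/\Phi'(x)$, and average over $x=\theta(B)$, which is standard normal. After also averaging over $a$, we get
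$$E\log q\ge-\tfrac12\log2\pi e-E\log\theta'(B)=h(B|A)-\log2\pi e .\tag{5}$$

The variables $\xi_1=\Phi^{-1}(F_A(A))$ and $\xi_2=\Phi^{-1}(F(A,B))$ are independent standard normals. For $0<\lambda<1$, the variable $\xi=\sqrt{1-\lambda}\,\xi_1-\sqrt\lambda\,\xi_2$ is standard normal and increasing in $a$. Hence $\int\Phi'(\xi)\,\partial_a\xi\,da\le1$ for every $b$. By Jensen's inequality,
$$h(A|B)+E\log\partial_a\xi\le\tfrac12\log2\pi e .$$
Moreover,
$$\partial_a\xi=(1-\lambda)\frac{F_A'(A)}{\sqrt{1-\lambda}\,\Phi'(\xi_1)}+\lambda\frac{q(A,B)}{\sqrt\lambda\,\Phi'(\xi_2)} .$$
Concavity of the logarithm and (5) now give
$$-2(1-\lambda)I(A;B)+2\lambda\chi-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)\le0 .$$
Maximizing over $\lambda$ proves (4). ∎

The second lemma says that fresh fading smooths any input of high entropy. Its $L^2$ estimate is the energy method for random projections [22]. The comparison with a statistically equivalent direction is common in converses for delayed channel knowledge [23].

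**Lemma 2.** *Fix $t\in(0,1)$ and $T>0$. For each $P$, let $X=(X_1,X_2)\in\mathbb C^2$ satisfy $E\|X\|^2\le2P$. Let $(X,F)$, $g$, $Z$ and $\tilde Z$ be independent, with $Z,\tilde Z\sim\mathcal{CN}(0,1)$. Put*
$$W_s=g_1X_1+g_2X_2+\sqrt s\,Z,\qquad U=g_2X_2+\sqrt T\,\tilde Z .$$
*If $h(U|W_t,F,g)\ge\log P-O(1)$, then*
$$h(W_1|F,g)\le h(W_t|F,g)+o(1),\tag{6}$$
$$h(W_t|F,g)\ge\tfrac12h(U,W_t|F,g)+E\log\|g\|^2-\log\bar\alpha-o(1).\tag{7}$$

*Proof.* Fix $\tau\ge1$, and let $S$ be $X$ plus independent $\mathcal{CN}(0,\tau I)$ noise. The pair $(U,W_t)$ is a linear image, with Jacobian $|g_1g_2|^2$, of $X$ plus Gaussian noise. The covariance $\Sigma_g$ of this noise has trace $T/|g_2|^2+(t+T)/|g_1|^2$. Adding the noise of $S$ can only increase entropy, so
$$h(U,W_t|F,g)\le h(S|F)+2\log\bar\alpha+\kappa(\tau),\qquad \kappa(\tau)=E\log\det(I+\Sigma_g/\tau).\tag{8}$$
Here $\kappa(\tau)$ is finite and tends to zero as $\tau\to\infty$.

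The vector $(-\bar g_2,\bar g_1)$ is orthogonal to $g$ and has the same law. Subadditivity of entropy along these two directions gives
$$h(W_{\tau\|g\|^2}|F,g)\ge\tfrac12h(S|F)+E\log\|g\|^2 .\tag{9}$$

Let $p$ be the density of $W_t$ given $(F,g)$, and let $\mathcal J=\frac14\int|\nabla p|^2/p\le1/t$. By de Bruijn's identity and the monotonicity of Fisher information, for any $s=s(g)>0$,
$$h(W_s|F,g)\le h(W_t|F,g)+E[s\mathcal J].\tag{10}$$
It remains to show that $E\mathcal J\to0$. Then (10) gives (6). Since $\mathcal J$ is bounded, also $E[\|g\|^2\mathcal J]\to0$, and (8)–(10) give (7) on letting $\tau\to\infty$.

Using only $\mathcal J\le1/t$, (8)–(10) give $h(W_t|F,g)\ge\frac12h(U,W_t|F,g)-O(1)$. The hypothesis then implies $h(U,W_t|F,g)\ge2\log P-O(1)$. Let $\bar X$ be the unit grid cube of $\mathbb R^4$ containing $X$. By (8),
$$H(\bar X|F)\ge h(S|F)-O(1)\ge2\log P-O(1).$$

Given $F$, call a cube heavy if its probability exceeds $P^{-3/2}$. There are at most $P^{3/2}$ heavy cubes. If $X$ falls in one with probability $\pi_0$, the power constraint gives $H(\bar X|F)\le(2-\pi_0/2)\log P+O(1)$. Hence $\pi_0\to0$.

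Let $\nu$ be the law of $X$ given $F$, restricted to the other cubes and to $\|x\|\le P^{0.6}$. Let $\omega_s$ be the $\mathcal{CN}(0,s)$ density, and put
$$p_\nu(w)=\int\omega_t(w-g_1x_1-g_2x_2)\,\nu(dx).$$
The discarded mass has expectation $o(1)$, so $E\|\nabla(p-p_\nu)\|_1\to0$. Since $g_1x_1+g_2x_2\sim\mathcal{CN}(0,\alpha\|x\|^2)$ for fixed $x$,
$$E_g\|\nabla p_\nu\|_2^2=\iint\frac{4\,\nu(dx)\,\nu(dx')}{\pi(2t+\alpha\|x-x'\|^2)^2}=O(P^{-3/2}\log P).$$
The last step sums over unit cubes in four real dimensions.

By Cauchy–Schwarz, the expected integral of $|\nabla p_\nu|$ over the disc $|w|\le P^{0.7}$ is $O(P^{-0.05}\sqrt{\log P})$. Outside the disc it also vanishes, because $\|g\|\le P^{0.1}/2$ with probability tending to one. Thus $E\|\nabla p\|_1\to0$.

Finally, put $\hat Z=E[Z|W_t,F,g]$. Then $E\|\nabla p\|_1=2E|\hat Z|/\sqrt t$, and
$$t\,E\mathcal J=E|\hat Z|^2\le\big(E|\hat Z|\;E|Z|^3\big)^{1/2}\to0 .\qquad∎$$

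## Appendix C: Proofs of Theorem 3 and Theorem 4

By symmetry, assume $R_2\ge R_1$. Both theorems are trivial if $R-C_u\to-\infty$, so we may pass to a sequence of powers along which $R-C_u$ converges. For each $P$, take a code of length $n$ so large that the terms from Fano's inequality are $o(1)$ per symbol. We omit these terms. All entropies and mutual informations below are conditioned on the whole sequence of uplink gains.

### A. Bounds common to both proofs

Write $M=(M_1,M_2)$, $Y=Y_r$ and $W=g_1X_1+g_2X_2$. Let $V_i=(Y_{1i},c_{1i},Y_{2i},c_{2i})$. Then $V_i$ is generated from $Y^{i-1}$ and fresh randomness, and $X_{ki}$ is a function of $(M_k,V^{i-1})$.

Fix $t\in(0,1)$ and $T>0$, and put $\eta=\log(1+1/T)$. With independent unit Gaussian sequences $Z',Z'',\tilde Z$, write $Z_r=\sqrt t\,Z'+\sqrt{1-t}\,Z''$ and define
$$A=W+\sqrt t\,Z',\qquad K=W+\sqrt T\,\tilde Z,\qquad U=g_2X_2+\sqrt T\,\tilde Z .$$
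We track three quantities:
$$nL=I(M;Y|K,V),\qquad nr=I(Z_r;V|M),\qquad n\iota=I(Z'';Y,V).$$
Informally, $L$ is message information that the relay does not forward, $r$ is noise that it does forward, and $\iota$ is what it learns about its own noise.

*1) A tradeoff among $L$, $r$ and $\iota$:* Let $\omega_s$ denote the i.i.d. $\mathcal{CN}(0,s)$ density. The joint density of $(M,A,K,Y,V)$ is
$$p(m)\,\omega_t(a-w(m,v))\,\omega_T(k-w(m,v))\,\omega_{1-t}(y-a)\prod_ip(v_i|y^{i-1}).$$
So $(A,Y)$ has the form in Lemma 1, with $Q=(K,V)$ and $s=1-t$.

The sequences $A$ and $K$ are functions of $(M,V,Z',\tilde Z)$. Hence $I(Z'';A,Q)\le I(Z'';V|M,Z')\le nr$. Also $I(Z'';K|Y,V)\le h(K-Y)-h(\sqrt T\tilde Z)=n\eta$. Therefore
$$h(Y|A,Q)\ge n\big(\log\pi e(1-t)-r\big),\qquad h(A|Y,Q)\ge n\big(\log\pi e(1-t)-\iota-\eta\big).$$
Moreover, $h(Y|Q)=nL+h(Z_r|M,V)=n(L+\log\pi e-r)$. Thus $I(A;Y|Q)\le n(L-\log(1-t))$, and Lemma 1 gives
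$$(1-t)e^{-L}+e^{-\iota-\eta-r}\le1 .\tag{11}$$

*2) Downlink:* By Fano's inequality and the relay's power constraint,
$$h(Y_1|c_1,M)\le n(C_d+\log\pi e-R_2),\qquad h(Y_2|c_2,M)\le n(C_d+\log\pi e-R_1).$$
The relay input $X_{ri}$ is determined by $(Z_r,M,V^{i-1})$. The chain rule therefore gives $nr\le\sum_k\big(h(Y_k|c_k,M)-n\log\pi e\big)$, so
$$r\le2(C_d-R).\tag{12}$$

*3) Uplink:* Define
$$nI_2=\sum_iI(M_2;U_i|U^{i-1},V^i)=\sum_ih(U_i|U^{i-1},V^i)-n\log\pi eT .$$
Expand $I(M;K,Y,V)$ in the order $V_i,K_i,Y_i$. The terms for $V_i$ vanish, and each term for $Y_i$ is at most $\log(1+T)$. Removing $Y^{i-1}$ from the conditioning can only increase the terms for $K_i$. Subtracting the corresponding expansion of $I(M;K,V)$ leaves
$$nL\le n\log(1+T)-\sum_iI(M;V_i|K^{i-1},V^{i-1}).$$
The last sum is at least
$$\sum_iI(M_2;V_i|K^{i-1},V^{i-1},M_1)=I(M_2;K,V|M_1)-\sum_iI(M_2;K_i|K^{i-1},V^i,M_1)\ge n(R_2-I_2).$$
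Here we used that $K^i$ and $U^i$ determine each other given $(M_1,V^i)$. Thus
$$I_2\ge L+R_2-\log(1+T).\tag{13}$$
Since $I_2\le E\log(1+|g_2|^2P/T)=C_u-\log T+o(1)$,
$$L\le C_u-R_2+\eta+o(1).\tag{14}$$
Using (13) again,
$$I(M;U,A,Y,V)\ge I(M_2;U,V)+I(M_1;V|M_2)\ge n(I_2+R_1)\ge n\big(2R+L-\log(1+T)\big).\tag{15}$$

### B. Proof of Theorem 4

Let $F_i=(A^{i-1},Y^{i-1},V^i)$, together with the uplink gains before time $i$. The current gains and noises are independent of $(X_{1i},X_{2i},F_i)$, and future gains may be dropped from the conditioning.

Expand the left side of (15) in the order $V_i,(U_i,A_i),Y_i$. Only the middle terms are nonzero, so
$$\frac1n\sum_ih(U_i,A_i|F_i)\ge2R+L+\log\big((\pi e)^2t\big)-\eta .\tag{16}$$
The right side is at least $2\log P-O(1)$, while the average of $h(A_i|F_i)$ is at most $\log P+O(1)$. Lemma 2 therefore applies with a uniformly random time $i$ and $F=(i,F_i)$.

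By the chain rule,
$$n\iota=\sum_i\big(h(Y_i|Y^{i-1},V^i)-h(A_i|F_i)\big).$$
The first terms average to at most $E\log\pi e(1+\|g\|^2P)$. Correlation between the inputs does not increase this bound, by Jensen's inequality and the symmetry $g_1\mapsto-g_1$. Bounding the second terms by (7) and (16) gives
$$\iota\le C_u-R-\tfrac12L-\tfrac12\log t+\tfrac12\eta+o(1).\tag{17}$$

Let $z=\lim e^{R-C_u}$ and $w=\lim e^{2(R-C_d)}$, both in $(0,1]$. We must show that $z+w^2/4\le1$. This is clear if $z\le3/4$. Otherwise choose $t=w^2/(4z)<1/3$.

Substitute (12) and (17) into (11). Take limits of $e^{-L}$ along subsequences, first as $P\to\infty$ and then as $T\to\infty$. By (14), we obtain $u\in[z,1]$ with
$$\psi(u):=(1-t)u+zw\sqrt{t/u}\le1 .$$
On $[z,1]$ we have $\psi'\ge1-2t>0$. Hence $z+w^2/4=\psi(z)\le1$. ∎

### C. Proof of Theorem 3

For a restricted code, the inputs do not depend on $V$. The derivations of (11) and (14) therefore also hold with $V=(Y_1,c_1)$ alone. For this choice, (12) is replaced by $r\le C_d-R_2$.

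Now let $F_i=(A_{<i},Y_{>i})$, together with all uplink gains except those at time $i$. Since the code is restricted, the gains and noises at time $i$ are independent of $(X_{1i},X_{2i},F_i)$. By telescoping,
$$n\iota=h(Y)-h(A)=\sum_i\big(h(Y_i|F_i)-h(A_i|F_i)\big).$$

The left side of (15) now equals $I(M;U,A)$, so $h(U,A)\ge n(2\log P-O(1))$. It follows that
$$\sum_ih(U_i|A_i,F_i)\ge\sum_ih(U_i|A)\ge h(U|A)\ge n(\log P-O(1)).$$
Lemma 2 applies at a random time, and (6) gives $\iota=o(1)$. By (11) and (14),
$$(1-t)e^{R_2-C_u}+e^{R_2-C_d}\le e^\eta+o(1).$$
Use $R\le R_2$, and let $t\to0$ and $T\to\infty$. ∎
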